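# Tight Query and Conditional Time Lower Bounds for Subteam Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Subteam Replacement* asks for the $s$ people in an $n$-person network who best fill $s$ vacancies in a team, as measured by a random walk graph kernel. Li, Pi, Wu and Tong asserted that solving it exactly requires brute force. We justify this in two senses.

First, we construct networks in which all subteams of each size up to $s$ have exactly the same kernel value, except for one that is better by any prescribed factor. The team has $2^{O(s)}$ members and the skill levels are real. A deterministic algorithm that learns about its $N$ candidates' skills only through such values needs $\binom Ns-1$ of them.

Second, the kernel can evaluate any deterministic branching program. For fixed $s$, an algorithm with running time $n^{s-\varepsilon}$, times a polynomial in the team size, skill count and bit length, would therefore beat exhaustive search for branching program satisfiability by an exponential factor. For $s\ge3$ this holds for exact optimization on unweighted networks, at every decay for which the kernel converges. For $s\ge2$ and a decay near the limit of convergence, it holds for exponentially poor approximations, even if each candidate has one acquaintance.

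## I. Introduction

When several members leave a team together, their successors must fit both the remaining team and one another. Li, Pi, Wu and Tong [1] model this by a random walk kernel between the old and the new team. Their greedy algorithm REFORM evaluates $O(sn)$ teams, and its guarantee depends on the curvature of the score. They motivate it by stating that the problem is NP-complete and that an exact method must try every subteam.

The second statement does not follow from the first. Clique is NP-complete, yet for fixed $s\ge3$ an $s$-clique can be found in time $n^{s-\Omega(1)}$ [2]. The usual hypotheses for proving an $n^s$ bound have also failed. Maximum-weight clique [3] and hyperclique [4], [5] now have polynomial speedups, and the Exponential Time Hypothesis is false [6]. In fact, the part of the kernel that counts walks of length one is a weighted clique objective, so [3] optimizes it faster than brute force on polynomially bounded integer data.

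We show that the longer walks change the picture. Our contributions are the following.

- **Query Lower Bound.** We hide one arbitrarily good subteam among subteams whose values tie exactly (Theorem 1). Among deterministic algorithms that, like REFORM, use the candidates' skills only to evaluate teams, brute force is optimal to within one evaluation. No complexity assumption is needed.
- **Simulation of Branching Programs.** We reduce branching program satisfiability to Subteam Replacement without loss in the exponent. One reduction uses unweighted networks and works at every convergent decay (Theorem 2). The other uses candidates of degree one and gives an arbitrary gap at a specially chosen decay (Theorem 3).
- **Consequences.** For fixed $s$, a deterministic superpolylogarithmic saving over $n^s$, with polynomial dependence on the other parameters, would prove that NEXP has no polynomial-size formulas (Corollary 2). For mutually unacquainted candidates and moderately sized teams, a polynomial speedup is *equivalent* to one for a branching program problem (Corollary 3).

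These are worst-case results. The approximation gaps use a decay close to the limit of convergence, whereas the bounds for exact optimization hold even when the kernel converges on the whole candidate pool.

## II. Problem Definition

**Table I: Symbols**

| Symbol | Meaning |
|---|---|
| $A$ | symmetric non-negative $n\times n$ adjacency matrix, zero diagonal |
| $L$ | non-negative $n\times l$ skill matrix |
| $W$ | non-negative relevance of each unordered skill pair |
| $T,\ S,\ R$ | team, departing members, and $R=T\setminus S$ |
| $C$ | candidates, that is, everyone outside $T$ |
| $t,\ s,\ N$ | sizes of $T$, $S$ and $C$ |
| $c$ | decay factor |
| $b$ | largest bit length of an input number |
| $\rho(\cdot)$ | spectral radius |

An edge $aa'$ carries the skill pair $i\le j$ with strength
$$e_{ij}(a,a')=A[a,a']\max\big(L[a,i]L[a',j],\ L[a,j]L[a',i]\big).$$
For $X\subseteq C$, the *product graph* has vertex set $T\times(R\cup X)$ and weights
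$$M_X[(a,v),(a',v')]=\sum_{i\le j}W[i,j]\,e_{ij}(a,a')\,e_{ij}(v,v').$$
Thus edges $aa'$ and $vv'$ that share a relevant pair create two product edges, $(a,v)(a',v')$ and $(a,v')(a',v)$.

A decay $c>0$ is *admissible* if $c\rho(M_X)<1$ whenever $|X|\le s$. The kernel value of [1] is then
$$K(X)=t^{-4}\,\mathbf 1^\top(\mathbf I-cM_X)^{-1}\mathbf 1=t^{-4}\sum_{k\ge0}c^k\,\mathbf 1^\top M_X^k\mathbf 1. \tag{1}$$

**Problem 1** (Subteam Replacement).
**Given:** $A,L,W,T,S$ and an admissible $c$.
**Find:** a *subteam*, meaning a set $X\subseteq C$ of size $s$, that maximizes $K(X)$.

A subteam is a *$\Gamma$-approximation* if its value is at least $1/\Gamma$ times the maximum. A $\Gamma$-approximation for the score $g(X)=K(X)-K(\emptyset)$ of [1] is also one for $K$, so our lower bounds cover both objectives.

Throughout, $s\ge2$. In all constructions the departing members have no skills, so their edges play no role. Unspecified entries of $A,L,W$ are zero. Skills and edges that we introduce have value 1 unless stated otherwise.

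We use standard facts about non-negative symmetric matrices. The spectral radius equals the norm, is at most the largest row sum, and is monotone in the entries. It strictly increases when a pendant edge is added to a connected graph.

## III. Proposed Constructions

We first build the network that hides one subteam. We then show how the product graph runs a program, and give two ways of making the optimal subteam supply a valid input.

### A. Hiding One Subteam

**Theorem 1.** *Hidden subteam.* Let $\Gamma>1$ and $N>s$, and let $S^*\subset C$ be any subteam. There is an instance with an unweighted network, real $L$ and $W$, $l\le(s+2)2^{s+1}$, $t=s+2l$ and admissible decay $c=1$ such that, over all $X\ne S^*$ with $|X|\le s$:

1. $K(X)$ depends only on $|X|$;
2. $K(S^*)>\Gamma K(X)$.

The instances for different $S^*$ differ only by a permutation of the candidates' rows of $L$.

The difficulty is that a walk through all of $S^*$ has subwalks through only part of it, and these give $S^*$ away. Walk weights are non-negative, so we cannot subtract the subwalks. We instead add components that raise all other sets to the same value.

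A *gadget* is a function
$$f_{\beta,y}(X)=\frac{\big(\beta+\sum_{v\in X}\sqrt{y_v}\big)^2}{1-\sum_{v\in X}y_v},\qquad \beta>1,\quad y\in[0,1/s)^C,\quad |X|\le s.$$

**Lemma 1.** *Realizing gadgets.* For any gadgets $f_1,\dots,f_l$ there is an instance with an unweighted network, $l$ skills, $t=s+2l$ and admissible decay $c=1$ in which
$$t^4K(X)=t(t-s+|X|)+2\sum_{k=1}^l\big(f_k(X)-1\big).$$

*Proof.* For $f_k=f_{\beta,y}$, put $\theta=(\beta^2-1)/(\beta^2+1)$ and $W[k,k]=\theta$. Add to $R$ two adjacent members $r_k,r_k'$ whose only skill is $k$. Join every candidate $v$ to $r_k$, and set $L[v,k]=\sqrt{(1-\theta^2)y_v}/\theta$.

The product edges with first coordinates in $\{r_k,r_k'\}$ form two disjoint stars. Each has one edge of weight $\theta$ and, for each $v\in X$, one of weight $\sqrt{(1-\theta^2)y_v}$. The squared weights sum to less than 1, so $c=1$ is admissible.

On a star with edge weights $a_i$, the system $(\mathbf I-M)x=\mathbf 1$ has centre value $x_0=(1+\sum a_i)/(1-\sum a_i^2)$ and leaf values $1+a_ix_0$. The walks of positive length therefore have total weight
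$$\frac{(1+\sum a_i)^2}{1-\sum a_i^2}-1.$$
This equals $f_k(X)-1$, because $(1+\theta)/\sqrt{1-\theta^2}=\beta$. The walks of length zero contribute $t(t-s+|X|)$. ∎

We only use gadgets in which $y$ is constant outside $S^*$. For a sum $\Phi$ of such gadgets, let $\Phi(J,q)$ be its value on $J\subseteq S^*$ together with $q-|J|$ outsiders. The gadget formula defines this for all $|J|\le q\le s$. For $I\subseteq S^*$ define the vector $\Delta_I\Phi$ by
$$\Delta_I\Phi(q)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Phi(J,q),\qquad |I|\le q\le s.$$
Möbius inversion gives
$$\Phi(J,q)=\sum_{I\subseteq J}\Delta_I\Phi(q). \tag{2}$$

A gadget is *$I$-local* if $y$ is constant outside $I$. Such a gadget has $\Delta_{I'}=0$ whenever $I'\not\subseteq I$: for $v\in I'\setminus I$, the terms for $J$ and $J\cup\{v\}$ cancel.

**Lemma 2.** *Cancellation.* Let $\emptyset\ne I\subseteq S^*$. Every $\xi\in\mathbb R^{s-|I|+1}$ equals $\Delta_I\Phi$ for a sum $\Phi$ of $4(s-|I|+1)$ gadgets that are $I$-local. If $\xi$ ranges over a bounded set, the gadgets can be chosen with uniformly bounded values.

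*Proof.* See the Appendix. ∎

*Proof of Theorem 1.* Let $0<\eta<1$. Start with the gadget $f_0$ that has $\beta=2$, $y=(1-\eta)/s$ on $S^*$, and $y=0$ elsewhere. It is at least $1/\eta$ on $S^*$ and at most $s(2+\sqrt s)^2$ on every other set.

Process the non-empty proper subsets $I$ of $S^*$ from largest to smallest. If $\Phi$ is the current sum, add the gadgets of Lemma 2 for $\xi=-\Delta_I\Phi$. This makes $\Delta_I\Phi=0$. Later steps preserve this, since no later set contains $I$. At the end, (2) gives $\Phi(J,q)=\Phi(\emptyset,q)$ for all $J\ne S^*$, and Lemma 1 yields the first claim.

No target $\xi$ involves the value at $S^*$. By induction, all targets and all added gadgets stay bounded as $\eta\to0$. Hence $K(X)$ stays bounded for $X\ne S^*$, while $K(S^*)\to\infty$. This gives the second claim.

The number of gadgets is at most $\sum_{I\subseteq S^*}4(s-|I|+1)=(s+2)2^{s+1}$. All candidates have the same neighbours, so permuting their skill rows moves $S^*$ anywhere. ∎

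An *evaluation algorithm* sees the whole instance except the candidates' rows of $L$, and may adaptively request exact values $K(X)$ for $|X|\le s$. REFORM, including its pruning step, is of this kind. The baselines of [1] also evaluate teams that retain some departing members. This reveals nothing more here, since those members have no skills.

**Corollary 1.** For every $\Gamma$, a randomized evaluation algorithm making at most $k$ requests finds a $\Gamma$-approximation with worst-case probability at most $(k+1)/\binom Ns$. A deterministic one needs $\binom Ns-1$ requests.

*Proof.* Choose $S^*$ uniformly in Theorem 1. Fix the algorithm's random bits and answer each request with the common value for its size. Unless $S^*$ is one of the $k$ requested sets or the output, this is the true run, and it fails. ∎

*Remark.* For exact optimization, the bound holds even if (1) must converge at $X=C$. Restrict all $y_v$ to $[0,1/N)$, which does not affect the proof of Lemma 2, and take $y=1/(2N)$ on $S^*$ in $f_0$. By (2), $\Phi(S^*)$ exceeds the common value by $\Delta_{S^*}f_0(s)$. This is the total weight of the walks on the star of $f_0$ that visit all of $S^*$, so it is positive.

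### B. Running a Program in the Product Graph

An algorithm that reads $L$ finds the hidden subteam at once. To handle such algorithms we encode a computation.

A (deterministic) *branching program* of size $p$ is an acyclic digraph on $p$ nodes with a start node and two sinks, one accepting and one rejecting. Every non-sink has two outgoing arcs, labelled by the two literals of one variable. An input is accepted if its true literals lead from the start to the accepting sink.

Let there be $m=sd$ variables. *Block $i$* consists of the $d$ variables whose index is congruent to $i$ modulo $s$.

**Problem 2** (Satisfying $s$-Tuple, after [7]).
**Given:** a branching program and, for each block $i$, a non-empty set $Y_i$ of assignments to that block.
**Decide:** whether some input in $Y_1\times\dots\times Y_s$ is accepted.

The kernel counts all walks, including those unrelated to the computation. We make the program reversible so that these walks contribute the same amount on every input. The next lemma is the Euler tour technique of [8], [9], in the form we need.

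**Lemma 3.** *Permutation form.* From a program of size $p$ one can compute in polynomial time a set $Q$ of size $O(p^2)$, a state $q_0\in Q$, a non-empty set $F\subsetneq Q$, a permutation $\pi_\lambda$ of $Q$ for each literal $\lambda$, and a length $\ell$ with $m\le\ell=O(pm)$, with the following property. Start at $q_0$, read the variables cyclically for $\ell$ steps, and at each step apply $\pi_\lambda$ for the true literal $\lambda$. The final state lies in $F$ exactly when the input is accepted.

*Proof.* By adding an unreachable node, assume that both sinks have incoming arcs. Call each end of an arc a *dart*, and let $\nu=O(p)$ be the number of darts. Let $\sigma$ cyclically permute the darts at each node. Let $\tau_\lambda$ swap the two darts of every arc labelled $\lambda$.

Fix an input, and let $\tau$ be the product of the $\tau_\lambda$ over its true literals. The arcs with true labels form two trees, one for each sink. Multiplying a permutation by a transposition of elements from different cycles merges those cycles. Adding the tree arcs one at a time thus shows that the cycles of $\sigma\tau$ are the sets of darts at the nodes of each tree.

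Fix a dart $a_0$ at the start and a dart $a_1$ at the accepting sink. The input is accepted exactly when $(\sigma\tau)^ja_0=a_1$ for some $1\le j\le\nu$.

A state is a dart together with a counter modulo $\nu+1$. Let $\pi_\lambda$ apply $\tau_\lambda$ to the dart. If $\lambda$ belongs to the last variable, $\pi_\lambda$ then also applies $\sigma$, and increments the counter if the resulting dart is $a_1$. These maps are permutations. Take $q_0=(a_0,0)$ and $\ell=\nu m$, and let $F$ be the set of states with non-zero counter. ∎

Both reductions share the following part. Its skills are the $2m$ literals and a skill $\circ$, with $W[\circ,\lambda]=1$ for every literal $\lambda$.

- $R$ contains a *state member* $(j,q)$ with skill $\circ$ for each $0\le j\le\ell$ and $q\in Q$, except that $(\ell,q)$ is omitted when $q\notin F$. Write $z=(0,q_0)$.
- For each step $j$, each $q\in Q$ and each literal $\lambda$ of the variable read at step $j$, $R$ contains a *link member* with skill $\lambda$. It is adjacent to $(j-1,q)$ and, if that member exists, to $(j,\pi_\lambda(q))$.
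- $R$ contains a *hub* $r$ with skill $\circ$.
- Each assignment in each $Y_i$ is a candidate. It is adjacent to $r$, and its skills are its $d$ true literals.

There are $O(p^3m)$ state and link members. A subteam is a *transversal* if it has one candidate from each block. It is *good* if it is a transversal whose input is accepted, and *bad* otherwise.

Let $B_X$ be the graph of the product edges that arise from a state–link edge $uw$ and a hub–candidate edge $rv$. Whenever $v\in X$ holds the literal of $w$, it has a *straight* edge $(u,r)(w,v)$ and a *crossed* edge $(u,v)(w,r)$.

**Lemma 4.** *Shape of the product.* If $X$ is a transversal, the edges of $B_X$ form the following vertex-disjoint paths.

1. The straight edges form $|Q|$ *tracks*, starting at the vertices $((0,q),r)$. Exactly $|F|$ are *long*, with $2\ell$ edges, and the others have $2\ell-1$ edges. The track from $(z,r)$ is long exactly when $X$ is good.
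2. The crossed edges form $\ell|Q|$ paths. All have two edges, except for $|Q|-|F|$ single edges from the last step.

*Proof.* Call a link member *live* if its literal is true. Exactly one member of $X$ holds that literal. The live links of each step describe a permutation of $Q$, so the straight edges trace the $|Q|$ disjoint trajectories. A trajectory keeps its last edge exactly when it ends in $F$.

The crossed edges of a live link $w$ meet at $(w,r)$. A state member $u$ has at most one live link in each of two consecutive steps. These steps read different blocks, so each vertex $(u,v)$ lies on at most one crossed edge. Finally, straight and crossed edges have no vertex in common. ∎

The next lemma turns a difference in spectral radius into a large gap.

**Lemma 5.** *Amplification.* Suppose we are given $t$, an integer $\Gamma\ge1$ in binary, and two non-negative symmetric integer matrices with spectral radii $\rho_0<\rho_1$. One can compute in polynomial time a rational $c$ with the following property. If $\rho(M_X)=\rho_1$ for every good subteam and $\rho(M_X)\le\rho_0$ for every bad one, then $c$ is admissible, and every good subteam has more than $\Gamma$ times the value of every bad one.

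*Proof.* Distinct roots of an integer polynomial of degree $D$ with $B$-bit coefficients differ by at least $2^{-\mathrm{poly}(D,B)}$ [10]. Applied to the product of the two characteristic polynomials, this shows that $\gamma=1-\rho_0/\rho_1$ is at least exponentially small in a polynomial of the input length. Bisection with a positive-definiteness test therefore finds, in polynomial time, a $c$ with
$$0<1-c\rho_1<\gamma/(t^2\Gamma).$$
By monotonicity, $c$ is admissible.

The matrix $(\mathbf I-cM_X)^{-1}$ is positive definite, and a non-negative unit Perron vector has coordinate sum at least 1. So for good $X$,
$$t^4K(X)\ge\frac1{1-c\rho_1}>\frac{t^2\Gamma}{\gamma}.$$
For bad $X$ we have $t^4K(X)\le t^2/(1-c\rho_0)\le t^2/\gamma$. ∎

It remains to rule out subteams that are not transversals.

### C. Unweighted Networks at Every Decay

**Theorem 2.** From an instance of Problem 2 one can build, in time $N^2\,\mathrm{poly}(t)$, a network with
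$$N=\textstyle\sum_i|Y_i|,\qquad t=O(p^3m),\qquad l=2m+2,$$
in which $A$ and $L$ are 0/1 matrices and $W$ has integer entries at most $5s^2t^2$. At every admissible decay, every good subteam has a larger value than every bad one.

*Proof.* Add a skill $*$ with $W[*,*]=\mu:=5s^2t^2$. Give it to $z$, to $r$, to all candidates, and to a new member $z'\in R$ adjacent to $z$. Join every two candidates from different blocks.

Let $P$ consist of $z'$ and the state and link members. Product edges lie either within $P\times P$, which does not depend on $X$, or within $P\times(\{r\}\cup X)$. On the latter set the matrix is
$$H=\mu D+B_X.$$
Here $D$ is the bipartite double cover of the graph induced on $\{r\}\cup X$. It is supported on the *core* $\{z,z'\}\times(\{r\}\cup X)$, whose indicator vector we call $e$. Each member of $P$ is on at most four state–link edges, so $\|B_X\|\le4s$.

*Transversals beat non-transversals.* For a transversal, $\{r\}\cup X$ is a clique, so $D$ is $s$-regular on the core. Hence
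$$\mathbf 1^\top H^k\mathbf 1\ge(\mu s)^k\|e\|^2\qquad(k\ge1). \tag{3}$$

For a non-transversal, the graph on $\{r\}\cup X$ lacks an edge. Consider the square of its adjacency matrix. The row sum is at most $s(s-1)$ at an end of the missing edge and at most $s^2-2$ elsewhere. Thus $\|D\|\le\sqrt{s^2-2}\le s-1/s$. Using $D\mathbf 1=De$ and $\|\mathbf 1\|\le t$, we obtain
$$\begin{aligned}
\|H\|&\le\mu s-5st^2+4s<\mu s,\\
\|H\mathbf 1\|&\le(\mu s-5st^2)\|e\|+4st<\mu s\|e\|,\\
\mathbf 1^\top H\mathbf 1&\le(\mu s-5st^2)\|e\|^2+4st^2<\mu s\|e\|^2.
\end{aligned}$$
For $k\ge2$ it follows that
$$\mathbf 1^\top H^k\mathbf 1\le\|H\|^{k-2}\|H\mathbf 1\|^2<(\mu s)^k\|e\|^2.$$
By (3), a transversal wins at every positive walk length.

*Good transversals beat bad ones.* For a transversal, $B_X$ meets the core at exactly two vertices. One is $(z,r)$, where a track begins. The other is $(z,v_1)$, with $v_1$ the member from block 1, where a two-edge crossed path begins. By Lemma 4, the isomorphism type of $M_X$ therefore depends only on whether $X$ is good.

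The good type arises from the bad type by moving the last edge of a long track, which is a component by itself, to the end of the track from $(z,r)$. Walks that avoid this edge are unaffected. Each walk that used it has a copy on the new long track. There are also new walks that use it and enter the core. So (1) strictly increases. ∎

### D. One Acquaintance per Candidate

Theorem 2 uses quadratically many edges between candidates, so it says nothing about sparse networks or about $s=2$. Without those edges, similar candidates reinforce each other by feeding the same product vertices. We counter this with a tensor product, in which candidates from different blocks share a top eigenvector but two from the same block cannot.

**Theorem 3.** From an instance of Problem 2 and an integer $\Gamma\ge1$ one can build, in time $N\,\mathrm{poly}(t,\log\Gamma)$, an instance of Problem 1 with
$$N=\textstyle\sum_i|Y_i|,\qquad t=O\big(p^3m+s(2d)^s\big),\qquad l=2m+s+2.$$
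Every candidate has exactly one neighbour, $L$ and $W$ are 0/1 matrices, and the edge weights are integers at most $4m^2t^4$. At the decay chosen by the reduction, every good subteam has more than $\Gamma$ times the value of every bad one.

*Proof.* Start again from Section III-B and put $\mu=2mt^2$. Add skills $*,\circ_1,\dots,\circ_s$. Set $W[*,*]=1$, and set $W[\circ_i,\lambda]=1$ for the literals $\lambda$ of block $i$. Give $r$ all the new skills, and give $z$ the skill $*$. Give each hub–candidate edge weight $\mu^2$. Add the following members to $R$.

- For each tuple $u=(\lambda_1,\dots,\lambda_s)$, where $\lambda_i$ is a literal of block $i$, add a *point* with skills $\lambda_1,\dots,\lambda_s,*$.
- For each axis-parallel line of this grid in direction $i$, add a *line* member with skill $\circ_i$. Join it to its $2d$ points by edges of weight $\mu$.
- Add $z'$ and $r'$ with skill $*$. Join $z'$ to $z$ and to all points, and join $r'$ to $r$.

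Each edge within $R$ carries exactly one relevant pair. Product edges that arise from a point–line edge and a hub–candidate edge have weight $\mu^3$; call them *heavy*. All others have weight at most $\mu^2$, so they form a matrix of norm at most $t^2\mu^2=\mu^3/(2m)$.

Suppose that $v\in X$ belongs to block $i$ and holds the $i$-th literal of a point $u$. Let $h$ be the line through $u$ in direction $i$. This gives a straight heavy edge $(u,r)(h,v)$ and a crossed heavy edge $(u,v)(h,r)$, and all heavy edges arise in this way.

The crossed heavy edges form stars centred at the vertices $(h,r)$, each with at most $sd=m$ leaves. No other edge touches these stars. They are therefore components of spectral radius at most $\mu^3\sqrt m$.

Let $Z$ be the 0/1 biadjacency matrix of the straight heavy edges, with rows indexed by points. Let $\chi_v\in\{0,1\}^{2d}$ indicate the literals of $v$, and let $X_i$ be the part of $X$ in block $i$. Then
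$$ZZ^\top=\sum_{i=1}^s\mathbf I\otimes\cdots\otimes G_i\otimes\cdots\otimes\mathbf I,\qquad G_i=\sum_{v\in X_i}\chi_v\chi_v^\top,$$
with $G_i$ in position $i$. Hence $\|Z\|^2=\sum_i\|G_i\|$.

If $|X_i|\le1$, then $\|G_i\|=d|X_i|$. If $|X_i|\ge2$, the Gram matrix of the $\chi_v$ has diagonal entries $d$ and other entries at most $d-1$, so $\|G_i\|\le d|X_i|-1$. Thus $\|Z\|^2=m$ for transversals and $\|Z\|^2\le m-1$ otherwise.

*Non-transversals.* Outside the crossed stars, the norm is at most
$$\mu^3\Big(\sqrt{m-1}+\frac1{2m}\Big)<\mu^3\sqrt m.$$
So $\rho(M_X)\le\mu^3\sqrt m$.

*Transversals.* The component of $(z,r)$ consists of its track, the straight heavy edges, and the edges from $(z',r')$ to $(z,r)$ and to all $(u,r)$ with $u$ a point. Its spectral radius is at least $\mu^3\sqrt m$. Every other component is a crossed star or has no heavy edge. So this component attains $\rho(M_X)$.

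Exchanging the two literals of a variable is a symmetry of the grid. By Lemma 4, the component therefore has one of two isomorphism types, according to whether $X$ is bad or good. Both can be written down without solving Problem 2. The good type has one extra pendant edge, so their spectral radii satisfy $\mu^3\sqrt m\le\rho_0<\rho_1$. Lemma 5 completes the proof. ∎

## IV. Consequences for Running Time

Fix $s$, and let networks be given by adjacency lists. Brute force takes time $n^s(t+l+b)^{O(1)}$. We address two questions.

- *What would a faster algorithm imply?*
- *Is the hardness of branching programs the right assumption?*

### A. Implications of a Faster Algorithm

**Corollary 2.** Suppose a deterministic algorithm performs one of the following tasks in time $\frac{n^s}{\psi(n)}(t+l+b)^{O(1)}$.

- For some fixed $s\ge3$, it finds an optimal subteam when $A$ and $L$ are 0/1 matrices, at an admissible decay of its own choice.
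- For some fixed $s\ge2$, it finds a $2^t$-approximation when every candidate has one neighbour, at any given admissible decay.

Then the following hold.

1. If $\psi(n)=n^\varepsilon$ with $0<\varepsilon\le1$, satisfiability of branching programs of size $2^{o(m)}$ on $m$ variables can be decided in time $2^{(1-\varepsilon/s+o(1))m}$. So can satisfiability of arbitrary fan-in-two circuits with $m^{2-\delta}$ gates, for every fixed $0<\delta<1$.
2. If $\psi(n)=(\log n)^{\omega(1)}$, then NEXP has no polynomial-size formulas.

*Proof.* Pad $m$ to a multiple of $s$, and let $Y_i$ contain all assignments to block $i$. Apply Theorem 2, or Theorem 3 with $\Gamma=2^t$. Then $n=s2^{m/s}+t$ and $t,l,b\le(pm)^{O(1)}$. In either case, building the instance takes time at most $n^{s-1}(pm)^{O(1)}$. The program is satisfiable exactly when the returned subteam is good. This proves the first claim for programs.

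Bounded fan-in circuits of size $k$ can be evaluated in space $\sqrt k\,\mathrm{polylog}\,k$ [11]. For $k=m^{2-\delta}$, the clocked configuration graph of this evaluation is a branching program that can be built in time $2^{o(m)}$. This gives the claim for circuits.

For the second claim, polynomial-size formulas convert efficiently to polynomial-size branching programs. Their satisfiability is thus decided in time $2^m/m^{\omega(1)}$. Such an algorithm implies that NEXP is not contained in non-uniform $\mathrm{NC}^1$ ([12]; see also [7, Section 6]). ∎

The instances in the second claim have $O(\log n)$ skills and teams of polylogarithmic size. That claim is a barrier: its conclusion is widely believed but, to our knowledge, unproved.

*Remark.* Some growth of $t+l$ is necessary for the first task. If $A$ and $L$ are 0/1 and $t+l=o(\log n)$, the candidates fall into $n^{o(1)}$ types according to their skills and their neighbours in $R$. The value of a subteam depends only on its types and its induced graph. Testing each such pattern by clique detection [2] takes total time $n^{s-\Omega(1)}b^{O(1)}$ for $s\ge3$.

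### B. A Converse

Call a parameter *moderate* if it is $2^{(\log n)^{o(1)}}$.

**Corollary 3.** Fix $s\ge2$. If one of the following problems can be solved in time $O(n^{s-\varepsilon})$ for some $\varepsilon>0$, then so can the others, possibly with a smaller $\varepsilon$.

1. Problem 2 with $|Y_i|\le n$ and moderate $p,d$.
2. Problem 1 with pairwise non-adjacent candidates and moderate $t,l,b$.
3. Finding a $2^t$-approximation on the instances of item 2.

*Proof.* An algorithm for item 2 solves item 3. By Theorem 3, an algorithm for item 3 solves item 1.

To reduce item 2 to item 1, let each $Y_i$ contain one record per candidate, listing its name, its skills and its edges to $R$. Since candidates are non-adjacent, $s$ records determine $K(X)$. With $H=\mathbf I-cM_X$,
$$t^4K(X)=\det(H+\mathbf 1\mathbf 1^\top)/\det H-1.$$
Rational arithmetic and determinants can be computed in polylogarithmic space [13]. So a branching program of size $2^{\mathrm{polylog}(t+l+b+\log n)}$ can test whether $s$ records are distinct and reach a given threshold. Both this size and the time to build the program are moderate.

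Kernel values are rationals with $(t+l+b)^{O(1)}$ bits, so binary search finds a threshold reached only by optimal subteams. Repeatedly halving the sets $Y_i$ then recovers such a subteam. The total number of calls is $n^{o(1)}$. ∎

## V. Related Work

**Team Replacement.** Kernel-based replacement of one member was introduced in [14] and extended to subteams in [1]. GENIUS [15] reduces the search by learned embeddings and clustering, which changes the objective. The closest earlier statement we know is the assertion in [1] that brute force is necessary. We know of no earlier proof of a bound with exponent $s$ for this problem.

**Supermodular Maximization.** The guarantee of REFORM comes from Bai and Bilmes [16], who also give lower bounds for general supermodular functions. Hiding a set in a value oracle is a standard method [16], [17]. Those arguments choose the function freely, so they do not cover kernels. Theorem 1 realizes a hidden set exactly, with a team whose size is independent of $N$. Our gaps do not conflict with the curvature guarantee: curvature is measured on the whole pool $C$, where (1) need not converge in the gap instances.

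**Fine-Grained Complexity.** Abboud, Hansen, Vassilevska Williams and Williams [7] based lower bounds for edit distance on branching programs, and derived circuit lower bounds from logarithmic savings. Corollary 2 follows their scheme. Corollary 3 follows the equivalences of Chen, Goldwasser, Lyu, Rothblum and Rubinstein [18] for pair problems. What is new here is the simulation by an undirected walk kernel, including the two ways of enforcing a transversal with only a cardinality constraint.

## VI. Conclusion

We examined how far exhaustive search for Subteam Replacement can be improved. We showed that (1) deterministic evaluation algorithms can save at most one evaluation, whatever their approximation ratio, (2) for fixed $s$, faster general algorithms would yield faster branching program satisfiability and formula lower bounds, and (3) for non-adjacent candidates and moderate parameters, polynomial speedups are equivalent to those for Satisfying $s$-Tuple. We leave open whether Theorem 1 holds with a team of size polynomial in $s$, and whether Theorems 2 and 3 hold with a constant number of skills.

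## Appendix

**Proof of Lemma 2.** Put $i=|I|$ and $D=s-i+1$. Let $U_y(X)=1/(1-\sum_{v\in X}y_v)$, and define $\Delta_IU_y$ as for gadgets.

*Step 1: directions.* Fix $a\in(0,1/s)$ and a small $\epsilon>0$. Let $y=a$ outside $I$. On $I$ let $y=a+\epsilon$, except that one fixed member has $y=a\pm\epsilon$. Then $\Delta_IU_y(q)$ is an $i$-th order finite difference of $x\mapsto1/(1-x)$ at $x=qa$. Hence
$$\frac{\Delta_IU_y(q)}{i!\,\epsilon^i}\longrightarrow\pm(1-qa)^{-i-1}\qquad(\epsilon\to0).$$

For $q=i,\dots,s$, the rational functions $a\mapsto(1-qa)^{-i-1}$ have distinct poles, so they are linearly independent on every interval. We can therefore choose $D$ values of $a$ whose limit vectors form a basis of $\mathbb R^D$.

With both signs, the $2D$ limit vectors have the origin in the interior of their convex hull. This persists under small perturbations. Fixing a small $\epsilon$ thus gives $y^{(1)},\dots,y^{(2D)}$ such that the origin is interior to the convex hull of the vectors $u_k=\Delta_IU_{y^{(k)}}$.

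Consequently there is a constant $C_0$ such that every $\zeta\in\mathbb R^D$ can be written as
$$\zeta=\sum_k\gamma_ku_k,\qquad0\le\gamma_k\le C_0\|\zeta\|. \tag{4}$$
Taking $\zeta=-\sum_ku_k$ gives numbers $\alpha_k\ge1$ with $\sum_k\alpha_k^2u_k=0$.

*Step 2: exact coefficients.* For large $\Lambda$ we have $f_{\Lambda\alpha_k,y^{(k)}}=\Lambda^2\alpha_k^2U_{y^{(k)}}+O(\Lambda)$. The leading terms therefore cancel in
$$\zeta:=\xi-2\sum_k\Delta_If_{\Lambda\alpha_k,y^{(k)}},$$
and $\|\zeta\|\le\|\xi\|+O(\Lambda)$. By (4), we can write $\zeta=\sum_k2\delta_k^2u_k$ with $\delta_k=O\big(\sqrt{\|\xi\|+\Lambda}\big)$.

Expanding the squares gives the identity
$$f_{\beta+\delta,y}+f_{\beta-\delta,y}=2f_{\beta,y}+2\delta^2U_y.$$
So the sum $\Phi$ of the $4D$ functions $f_{\Lambda\alpha_k\pm\delta_k,\,y^{(k)}}$ satisfies $\Delta_I\Phi=\xi$. For large $\Lambda$, all the numbers $\Lambda\alpha_k\pm\delta_k$ exceed 1, so these functions are $I$-local gadgets.

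The $y^{(k)}$ and $\alpha_k$ do not depend on $\xi$, and one $\Lambda$ serves all $\xi$ in a bounded set. This gives the uniform bound. ∎
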